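# Optimal Privileged Features Distillation for Linear Models at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A *privileged feature* can be used to train a predictor but is missing when the predictor is deployed. *Privileged features distillation* (PFD) fits a teacher on all features, then fits a student to the teacher's predictions. For a Gaussian linear model, Yang et al. (2022) bounded the student's error by a linear combination of the noise variance and the variances explained by the privileged features.

We determine the best possible bounds of this form at finite sample sizes. We compute the exact risk of a student trained jointly with a chain of nested teachers. The features may be arbitrarily correlated, and there may be more privileged features than labels. We then prove a converse for all learners: every valid bound whose coefficients are nondecreasing in the order of the features is matched, to arbitrary precision, by a chain. The converse rests on a prior that becomes exactly Gaussian when multiplied by the triangular factor of a Wishart matrix. When only the total predictive power of the features is bounded, one teacher is minimax up to a factor tending to one. Its risk can be smaller than those of both PFD and least squares by a factor of order $\sqrt n$.

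## 1 Introduction

Training logs often contain signals, such as clicks, that do not exist at prediction time. PFD [XLG+20] passes their information to a deployable student through a teacher. Yang, Sanghavi, Rahmanian, Bakus and Vishwanathan [YSR+22] analyzed it in the model $y=x^\top w^*+u^\top v^*+\epsilon$. Here $x\in\mathbb R^d$ and $u$ are independent standard Gaussian vectors, and there are $n$ labeled and $m$ unlabeled samples. If the teacher sees the first $j$ coordinates of $u$, their Theorems 1 and 2 give the student's error as

$$
\frac{d\,(\sigma^2+\|v^*_{>j}\|^2)}{n-d-j-1}+\frac{d\,\|v^*_{\le j}\|^2}{n+m-d-1}+O\Big(\frac1{nm}\Big).\tag{1}
$$

This can exceed the error of least squares, and it says nothing once $j\ge n-d-1$. It also leaves open what another algorithm could guarantee.

**We settle this question** for guarantees of the same shape as (1): those of the form $A\sigma^2+\sum_jB_jv_j^{*2}$ with $B_1\le B_2\le\cdots$. Our **main contributions** are:

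- We give the exact risk of *chained distillation* for every centered Gaussian distribution. We also identify the remainder in (1) (Theorem 1).
- We prove that no learner has a better guarantee than the chains. No constant factor or lower-order term is lost (Theorem 2).
- For a single teacher, we give a closed-form approximation of the risk, a sharp minimax bound, and a variant that needs no tuning. All error terms are uniform in the noise level and the number of unlabeled samples (Theorem 3).

Section 2 reviews earlier work, Section 3 defines the model and algorithms, and Section 4 states the results. Proofs are in Appendix A.

## 2 Related Work

**Learning with privileged features** goes back to [VV09]. Its distillation forms are due to [LBSV16, XLG+20]. Xia and Wainwright [XW24] prove upper bounds for general function classes and show that high-dimensional helper features can hurt. Su, Zhou and Huang [SZH26] obtain nonparametric minimax rates up to logarithms.

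**Exact constants** are known in narrower senses. Chen, Yan and Zhang [CYZ26] prove Cramér–Rao bounds for unbiased estimators with Gaussian surrogates, and attain them as $n\to\infty$ in fixed dimension. Jo and Um [JU26] give an exact gain identity for a fixed teacher. Zhang, Brown and Cai [ZBC19] compute the Gaussian risk of a semi-supervised estimator of a mean, an analogue of (6) below. Dicker [Dic11] computes exact risks for supervised ridge regression. Theorem 2 differs from these in being a finite-sample converse for all learners, biased or not.

**Joint training** is not new. Agreement penalties appear in co-regularization [SNB05], and intermediate teachers in [MFL+20]. Shi et al. [Shi26] train a privileged teacher jointly with its student. Brown [Bro90] showed that shrinking nuisance coefficients can improve the estimate of another coefficient under random design. Our contribution is the exact analysis and optimality of such a scheme.

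**Our lower bound** uses the Hunt–Stein reduction for the triangular group [Kie57], of which we prove the case we need. For a single teacher, the second moments of our prior have the profile used by Giri and Kiefer [GK64] for locally minimax tests. We have not found the exactly Gaussian construction of Lemma 2 in earlier work. The passage to a bounded parameter set follows Pinsker [Pin80].

## 3 Problem Setup and Algorithms

Let $x\in\mathbb R^d$ be the regular features and $z\in\mathbb R^p$ the privileged ones. Every nondegenerate centered Gaussian law of $(x,z,y)$ can be written as

$$
z=H^\top x+C^\top u,\qquad y=x^\top w^*+u^\top v^*+\epsilon.\tag{2}
$$

Here $x\sim\mathcal N(0,\Sigma)$, $u\sim\mathcal N(0,I_p)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent, $\sigma>0$, and $C$ is upper triangular with positive diagonal. Thus $v_j^{*2}$ is the variance of $y$ that $z_j$ explains beyond $x,z_1,\dots,z_{j-1}$. The model of [YSR+22] is the case $\Sigma=I$, $H=0$, $C=I$.

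We observe $n\ge d+2$ labeled samples $(X,Z,\mathbf y)$ and $m\ge1$ unlabeled samples of $(x,z)$. The matrices $X_a,Z_a$ stack all $n+m$ inputs, labeled rows first. A *learner* is any measurable, possibly randomized, estimator $\widehat w$. Its risk is the excess prediction error

$$\mathcal R(\widehat w)=\mathbb E\,(\widehat w-w^*)^\top\Sigma(\widehat w-w^*).$$

Throughout, we write

$$
k=n-d,\qquad K=n+m-d,\qquad a_n=\frac d{k-1},\qquad a_{n+m}=\frac d{K-1},\qquad c=\frac{a_n-a_{n+m}}m .
$$

We assume $p\le K$, which allows $p>n$. Remark 3 discusses larger $p$.

### 3.1 Chained distillation

Let $\mathcal V_j\subset\mathbb R^{n+m}$ be spanned by the columns of $X_a$ and the first $j$ columns of $Z_a$. Its elements are the prediction vectors of linear models that see $j$ privileged features.

Fix weights $\pi_1\ge\dots\ge\pi_p\ge\pi_{p+1}=0$. Over $g_j\in\mathcal V_j$, $0\le j\le p$, minimize

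$$
\underbrace{\sum_{i\le n}(y_i-g_{p,i})^2}_{\text{data loss}}+\underbrace{\sum_{j=1}^p\frac{\|g_j-g_{j-1}\|^2}{\pi_j-\pi_{j+1}}}_{\text{imitation losses}}.\tag{3}
$$

A zero denominator imposes $g_j=g_{j-1}$. The student $\widehat w_\pi$ is given by $g_0=X_a\widehat w_\pi$. If $\pi_1=\dots=\pi_p=1/\lambda$, there is a **single teacher** with penalty $\lambda\|g_p-g_0\|^2$.

### 3.2 Baselines for comparison

**Least squares** is $\widehat w_{\rm reg}=X^\dagger\mathbf y$. It is the chain with $\pi=0$.

**PFD** with the first $j\le k-2$ privileged features fits a least-squares teacher on the labeled data. It then regresses the teacher's $n+m$ predictions on $X_a$. We call the result $\widehat w_{{\rm pri},j}$.

## 4 Theoretical Results

Let $Q$ be a uniformly random $K\times p$ matrix with orthonormal columns. Let $Q_1$ be its first $k$ rows and $Q_2$ its last $m$ rows. For $\pi\in[0,\infty)^p$ and $\Pi=\operatorname{diag}(\pi)$, define

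$$
\begin{aligned}
\Phi(\pi)&=\mathbb E\operatorname{tr}\Big[Q_2\big(\Pi-\Pi Q_1^\top(I+Q_1\Pi Q_1^\top)^{-1}Q_1\Pi\big)Q_2^\top\Big],\\
F(\pi)&=a_n+\frac{a_{n+m}}K\sum_j\pi_j+c\,\Phi(\pi).
\end{aligned}
$$

The function $F$ is smooth and symmetric, and it depends only on $n,m,d,p$. Also define

$$
s_j(v)=(K-j+1)v_j^2+\sum_{l>j}v_l^2,\qquad\text{so that}\qquad\sum_js_j(v)=K\|v\|^2 .
$$

Call $v$ *ordered* if $s(v)$ is nonincreasing. This holds whenever $|v_1|\ge\dots\ge|v_p|$, because $s_j-s_{j+1}=(K-j+1)v_j^2-(K-j-1)v_{j+1}^2$.

### 4.1 The risk of every chain can be computed exactly

**Theorem 1.** *The function $F$ is concave. In every model (2),*

$$
\mathcal R(\widehat w_\pi)=A(\pi)\,\sigma^2+\sum_{j}B_j(\pi)\,v_j^{*2},\tag{4}
$$

*where*

$$
A(\pi)=F(\pi)-\pi\cdot\nabla F(\pi),\qquad B_j(\pi)=(K-j+1)\,\partial_jF(\pi)+\sum_{l<j}\partial_lF(\pi).\tag{5}
$$

*If $v^*$ is ordered, then $\pi=s(v^*)/\sigma^2$ minimizes (4), with value $\sigma^2F(s(v^*)/\sigma^2)$.*

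*For PFD, with $\sigma_j^2=\sigma^2+\|v_{>j}^*\|^2$,*

$$
\mathcal R(\widehat w_{{\rm pri},j})=\frac{d\,\sigma_j^2}{k-j-1}+\frac{d\,\|v^*_{\le j}\|^2}{K-1}-\frac{d\,j\,\sigma_j^2}{(K-1)(k-j-1)}.\tag{6}
$$

The remainder in (1) is therefore negative for $j\ge1$. It is of leading order when $j$ is proportional to $n+m$.

### 4.2 No learner has a better guarantee

**Theorem 2.** *Fix $\sigma>0$. Suppose that a learner, which may know $\sigma$ and $\Sigma$, satisfies*

$$\mathcal R(\widehat w)\le A\sigma^2+\sum_jB_jv_j^{*2}$$

*in every model (2) with this $\sigma$.*

*(a) At every ordered $v$, the bound is at least the risk of the best chain:*

$$A\sigma^2+\sum_jB_jv_j^2\ \ge\ \sigma^2F\big(s(v)/\sigma^2\big).$$

*(b) If $B_1\le\dots\le B_p$, then for every $\delta>0$ there is a chain with*

$$A(\pi)\le A\qquad\text{and}\qquad B_j(\pi)\le B_j+\delta\quad\text{for all }j.$$

*If all $B_j$ are equal, a single teacher suffices.*

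In (b), one chain matches the guarantee at every $v^*$, ordered or not. Together with Theorem 1, this determines the closure of the set of achievable guarantees with nondecreasing coefficients.

**Remark 1. Scope of the converse.** The learner does not know $H$ or $C$, and the proof uses arbitrarily ill-conditioned $C$. Some uncertainty about the features is essential, since a learner that knew their law could simulate unlimited unlabeled data. If a learner's risk depends only on $(\sigma,v^*)$, as that of PFD does, it is enough to assume the bound in the isotropic model of [YSR+22]. The theorem concerns uniform guarantees and does not assert admissibility.

### 4.3 One teacher suffices when only the total predictive power is known

For $r>0$, set

$$\lambda=\frac{p\sigma^2}{Kr^2},\qquad \mathcal R_1(\sigma,r)=\sigma^2F(\lambda^{-1}\mathbf 1),$$

and let $\mathcal R_1(\sigma,0)=a_n\sigma^2$. Let $\bar\theta$ be the smaller root of

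$$\Psi(t)=(k-t)(p-t)-\lambda(Kt-kp).$$

Below, $C_0$ denotes an absolute constant.

**Theorem 3.** *(a) If $\|v^*\|=r>0$, the single teacher with penalty $\lambda$ has risk*

$$
\mathcal R_1(\sigma,r)=a_n\sigma^2+a_{n+m}r^2+cKr^2\Big(1-\frac\theta p\Big),\qquad\text{where }|\theta-\bar\theta|\le1 .
$$

*If $p\le k-2$, this is strictly less than both $\mathcal R(\widehat w_{\rm reg})$ and $\mathcal R(\widehat w_{{\rm pri},p})$.*

*(b) The minimax risk over all models (2) with noise level $\sigma$ and $\|v^*\|\le r$ lies between $(1-\varepsilon)\mathcal R_1(\sigma,r)$ and $\mathcal R_1(\sigma,r)$, where*

$$\varepsilon=\min\Big\{C_0\sqrt{\frac{\log 2p}{p}},\ \frac p{k-1}\Big\}.$$

*(c) There is a learner that knows none of the parameters and satisfies, in every model (2),*

$$\mathcal R(\widehat w)\le\mathcal R_1(\sigma,\|v^*\|)+C_0k^{-1/3}\,\mathcal R(\widehat w_{\rm reg}).$$

In (b), $\varepsilon\to0$ as $n-d\to\infty$, uniformly in all other parameters.

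**Remark 2. Predictive power itself does not hurt.** Fix $p$ and $\operatorname{Var}(y\mid x)=\sigma^2+r^2$. The tuned teacher has risk $A\sigma^2+Br^2\le a_n(\sigma^2+r^2)$. Concavity gives $A\ge F(0)=a_n$, so $B\le A$. Moving variance from $\sigma^2$ to $r^2$ thus cannot increase the risk, and retuning can only lower it. In this model, the non-monotone behavior found in [YSR+22] is a cost of fitting more coefficients.

**Remark 3. Too many unranked features are useless.** If $p=K$, then $QQ^\top=I$, and by (8) below every single teacher returns $\widehat w_{\rm reg}$. By Theorem 2(b), any guarantee $A\sigma^2+B\|v^*\|^2$ then has $A,B\ge a_n$. The same holds for $p>K$, because a learner can append independent noise features itself.

**Example 1.** Let $p=k-2$, $v_j^*=\sigma$ for all $j$, and $m\ge k^{3/2}$. By (6), PFD has risk exactly $d\sigma^2$ for every $0\le j\le p$, including least squares. Neither distillation nor dropping features helps. However, $(p-\bar\theta)^2\le\lambda Kp=p$, so Theorem 3(a) gives $\mathcal R_1=O(d\sigma^2/\sqrt k)$.

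**Example 2.** The example in [YSR+22] has $d=p=10$, $n=30$, $m=200$, $\sigma=15$ and $v^*=(10,9,\dots,1)$. By (6), least squares has risk about $321$ and PFD with all features about $256$. The best truncation, $j=6$, has risk about $207$. Inequality (12) below gives $\theta>7$, so one penalized teacher with all features has risk below $198$.

## 5 Conclusion

For Gaussian linear models, chains of jointly trained teachers attain the best guarantees of the form introduced in [YSR+22], at finite sample sizes and among all learners. We do not know whether linear rules remain optimal for guarantees whose coefficients are not monotone. We have also proved adaptation only for a single teacher. Learning the whole sequence $\pi$ from data is left open.

## References

- [AW01] K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
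- [Bro90] L. Brown. An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.*, 1990.
- [CYZ26] K. Chen, Z. Yan, Y. Zhang. The roles of pre- and post-outcome surrogates in semi-supervised linear regression. arXiv:2611.36317.
- [Dic11] L. Dicker. Dense signals, linear estimators, and out-of-sample prediction for high-dimensional linear models. arXiv:1102.2952.
- [GK64] N. Giri, J. Kiefer. Local and asymptotic minimax properties of multivariate tests. *Ann. Math. Statist.*, 1964.
- [JU26] D. U. Jo, D. Um. Whether to distill across modalities: an exact gain identity and a decision rule. arXiv:2612.33771.
- [Kie57] J. Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.*, 1957.
- [LBSV16] D. Lopez-Paz, L. Bottou, B. Schölkopf, V. Vapnik. Unifying distillation and privileged information. ICLR, 2016.
- [MFL+20] S. I. Mirzadeh et al. Improved knowledge distillation via teacher assistant. AAAI, 2020.
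- [Pin80] M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 1980.
- [Shi26] Shi et al. Coupled training with privileged information and unlabeled data. 2026. Cited as described in [JU26].
- [SNB05] V. Sindhwani, P. Niyogi, M. Belkin. A co-regularization approach to semi-supervised learning with multiple views. ICML workshop, 2005.
- [SZH26] J. Su, Y. Zhou, J. Huang. Prediction-powered regression via calibration: beyond the supervised minimax benchmark. arXiv:2611.30976.
- [Vov01] V. Vovk. Competitive on-line statistics. *Int. Stat. Rev.*, 2001.
- [VV09] V. Vapnik, A. Vashist. A new learning paradigm: learning using privileged information. *Neural Networks*, 2009.
- [XLG+20] C. Xu et al. Privileged features distillation at Taobao recommendations. KDD, 2020.
- [XW24] E. Xia, M. Wainwright. Prediction aided by surrogate training. arXiv:2412.09364.
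- [YSR+22] S. Yang, S. Sanghavi, H. Rahmanian, J. Bakus, S. V. N. Vishwanathan. Toward understanding privileged features distillation in learning-to-rank. arXiv:2209.08754.
- [ZBC19] A. Zhang, L. Brown, T. Cai. Semi-supervised inference: general theory and estimation of means. *Ann. Statist.*, 2019.

## A Proofs for the theoretical results

We write $v$ for $v^*$.

### A.1 Reduction to predicting residuals

Let the columns of $O_L\in\mathbb R^{n\times k}$ be an orthonormal basis of $\operatorname{col}(X)^\perp$. Pad $O_L$ with $m$ zero rows to get $O_1$. Complete it to an orthonormal basis $O=[O_1,O_2]$ of $\operatorname{col}(X_a)^\perp$, choosing $O_2$ uniformly at random. The top $n\times m$ block of $O_2$ has columns orthogonal to $O_L$, so it equals $XD$ for some $D\in\mathbb R^{d\times m}$.

Let $U_a$ stack the latent vectors $u$. The $K\times p$ matrix $O^\top U_a$ is standard Gaussian and independent of $(X_a,O)$. By Bartlett's decomposition, $O^\top U_a=QR$, where $Q$ is uniform and independent of the upper triangular matrix $R$. The entries of $R$ are independent, with $R_{jj}\sim\chi_{K-j+1}$ and $R_{jl}\sim\mathcal N(0,1)$ for $l>j$.

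Since $O^\top Z_a=Q(RC)$, the learner can compute $Q$ by Gram–Schmidt. With $\boldsymbol\epsilon$ the vector of label noises, put

$$
\beta=Rv,\qquad f=Q\beta,\qquad \tilde\epsilon=O_L^\top\boldsymbol\epsilon,\qquad\tilde y=O_L^\top\mathbf y=Q_1\beta+\tilde\epsilon .
$$

For $t\in\mathbb R^K$, let $t_{[1]}$ be its first $k$ entries and $t_{[2]}$ its last $m$ entries.

**Lemma 1.** *We have $\widehat w_{\rm reg}-w^*=\zeta+Df_{[2]}$, where $\zeta$ has mean zero given $(X_a,O,Q,R,\tilde\epsilon)$. For any $\mathbb R^m$-valued function $\widehat f$ of $(Q,R,\tilde y)$,*

$$
\mathcal R(\widehat w_{\rm reg}-D\widehat f)=a_n\sigma^2+a_{n+m}\|v\|^2+c\,\mathbb E\|\widehat f-f_{[2]}\|^2.\tag{7}
$$

*Proof.* Take the first $n$ rows of $U_av=X_aX_a^\dagger U_av+Of$ and apply $X^\dagger$. This gives the decomposition, with $\zeta=X^\dagger\boldsymbol\epsilon+X_a^\dagger U_av$.

Given $(X_a,O)$, the centered Gaussian arrays $X^\dagger\boldsymbol\epsilon$, $\tilde\epsilon$, $X_a^\dagger U_a$ and $O^\top U_a$ are independent. So $\zeta$ has conditional mean zero. The inverse-Wishart mean gives $\mathbb E\,\zeta^\top\Sigma\zeta=a_n\sigma^2+a_{n+m}\|v\|^2$.

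Multiply the top left $n\times n$ block of $OO^\top=I-X_aX_a^\dagger$ by $X^\dagger$ on the left and $X^{\dagger\top}$ on the right. This gives

$$DD^\top=(X^\top X)^{-1}-(X_a^\top X_a)^{-1}.$$

Hence $\mathbb E\,D^\top\Sigma D$ has trace $a_n-a_{n+m}$. It is a multiple of the identity because $O_2$ is uniform, so it equals $cI_m$. Finally, $D$ is independent of $(Q,R,\tilde\epsilon)$. ∎

### A.2 Proof of Theorem 1

*The estimator.* The increments $g_j-g_{j-1}$ with nonzero denominator range freely over $\mathcal V_j$. Moving their $\mathcal V_0$-components into $g_0$ preserves $g_p$ and lowers the penalty. So at the minimum, $g_j-g_{j-1}=Ot^{(j)}$ with $t^{(j)}$ in the span of the first $j$ columns of $Q$. Let $P_j$ project onto that span, and let $t=\sum_jt^{(j)}$. With $g_0=X_aw$, the data loss is

$$\|X(\widehat w_{\rm reg}-w-Dt_{[2]})\|^2+\|\tilde y-t_{[1]}\|^2.$$

Thus $w=\widehat w_{\rm reg}-Dt_{[2]}$. Put $e=\tilde y-t_{[1]}$. Stationarity gives $t^{(j)}=(\pi_j-\pi_{j+1})P_j\binom e0$. Summing over $j$ gives $t=Q\Pi Q_1^\top e$, and therefore

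$$
\widehat w_\pi=\widehat w_{\rm reg}-DL_\pi\tilde y,\qquad L_\pi=Q_2\Pi Q_1^\top(I+Q_1\Pi Q_1^\top)^{-1}.\tag{8}
$$

*Its risk.* Define $L_\pi$ by this formula on the whole orthant. The error is

$$f_{[2]}-L_\pi\tilde y=(Q_2-L_\pi Q_1)\beta-L_\pi\tilde\epsilon.$$

Changing the sign of a column of $Q$ preserves both its law and $L_\pi$. Hence $\mathbb E(Q_2-L_\pi Q_1)^\top(Q_2-L_\pi Q_1)$ is diagonal. For any square-integrable $\beta$ independent of $(Q,\tilde\epsilon)$, it follows that

$$
\mathbb E\|f_{[2]}-L_\pi\tilde y\|^2=\alpha(\pi)\sigma^2+\sum_j\varphi_j(\pi)\,\mathbb E\beta_j^2,\tag{9}
$$

where $\alpha$ and the $\varphi_j$ are continuous and nonnegative.

Apply (9) with $\sigma=1$ and $\beta\sim\mathcal N(0,\operatorname{diag}\pi')$. The posterior mean of $f_{[2]}$ is then $L_{\pi'}\tilde y$, and its mean squared error is $\Phi(\pi')$. Thus

$$\alpha(\pi)+\varphi(\pi)\cdot\pi'\ge\Phi(\pi'),\qquad\text{with equality at }\pi'=\pi.$$

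So $\Phi$ is a minimum of affine functions and is concave. Moreover $\varphi=\nabla\Phi$ and $\alpha=\Phi-\pi\cdot\nabla\Phi$, in the interior and then everywhere by continuity.

In the actual model, $\mathbb E\beta_j^2=s_j(v)$. Substituting (9) into (7) gives

$$
\mathcal R(\widehat w_\pi)=\sigma^2F(\pi)+\nabla F(\pi)\cdot\big(s(v)-\sigma^2\pi\big).\tag{10}
$$

This is (4). The claim about the minimizer follows from concavity.

*PFD.* Write the teacher's predictions as $X_aw+Ot$. The student is again $w=\widehat w_{\rm reg}-Dt_{[2]}$. Now $t$ is the least-squares prediction from the first $j$ columns of $O^\top U_a$, fitted on $k$ rows with effective noise variance $\sigma_j^2$. The inverse-Wishart mean gives

$$\frac1m\,\mathbb E\|t_{[2]}-f_{[2]}\|^2=\|v_{>j}\|^2+\frac{j\sigma_j^2}{k-j-1}.$$

Substituting into (7) gives (6). ∎

### A.3 Proof of Theorem 2

A Gaussian prior on $v$ does not make $\beta=Rv$ Gaussian, because $R$ is random. The following prior does.

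**Lemma 2.** *Let $\pi_1\ge\dots\ge\pi_p\ge0$. There is a bounded random vector $v$, independent of $R$, such that $Rv\sim\mathcal N(0,\sigma^2\Pi)$.*

*Proof.* By scaling, take $\sigma=1$. Let $\xi_j$ be the first coordinate of a uniform unit vector in $\mathbb R^{K-j+1}$, with all $\xi_j$ independent of each other and of $R$. The polar decomposition of a standard Gaussian vector shows that $R_{jj}\xi_j\sim\mathcal N(0,1)$.

For $j=p,p-1,\dots,1$, define

$$\tau_j=\sum_{l>j}v_l^2,\qquad v_j=\xi_j\sqrt{\pi_j-\tau_j}.$$

The square roots are real. Indeed $\tau_p=0$, and $\tau_j\le\pi_j$ implies $\tau_{j-1}=\tau_j+\xi_j^2(\pi_j-\tau_j)\le\pi_j\le\pi_{j-1}$. The same step gives $\|v\|^2\le\pi_1$.

Condition on $\xi_{j+1},\dots,\xi_p$ and on rows $j+1,\dots,p$ of $R$. These determine $\beta_{j+1},\dots,\beta_p$. In

$$\beta_j=R_{jj}\xi_j\sqrt{\pi_j-\tau_j}+\sum_{l>j}R_{jl}v_l,$$

the two terms are conditionally independent centered Gaussians, with variances $\pi_j-\tau_j$ and $\tau_j$. So $\beta_j\sim\mathcal N(0,\pi_j)$, independently of $\beta_{j+1},\dots,\beta_p$. ∎

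Next we show that, in the worst case over $(w^*,H,C)$, only $(Q,\tilde y)$ helps to predict $f_{[2]}$.

**Lemma 3.** *Let $v$ be bounded and random, independent of all sampling variables. Suppose that a learner has $\mathcal R(\widehat w)\le\mathcal B(v)$ for $\Sigma=I$, all $(w^*,H,C)$, and all $v$ in the support. Then*

$$
\mathbb E\,\mathcal B(v)\ge a_n\sigma^2+a_{n+m}\mathbb E\|v\|^2+c\,\mathbb E\big\|f_{[2]}-\mathbb E[f_{[2]}\mid Q,\tilde y]\big\|^2 .
$$

*Proof.* Let $\omega=(v,X_a,O,U_a,\boldsymbol\epsilon)$. Both $W=\widehat w_{\rm reg}-w^*$ and $S=(X_a,O,Q,\tilde y)$ are functions of $\omega$. The data can be reconstructed from $S$ and

$$S'=(RC,\ X_a^\dagger Z_a,\ \widehat w_{\rm reg})=(RC,\ H+X_a^\dagger U_aC,\ w^*+W).$$

*Step 1: priors that make $S'$ uninformative.* Draw the following independently of each other and of $\omega$:

- The entries of $H$ and $w^*$ are $\mathcal N(0,\kappa^2)$.
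- $\Gamma$ is unit upper triangular, with standard Gaussian entries above the diagonal.
- $\eta_i$ is uniform on $[2(p-i)\gamma,\,(2(p-i)+1)\gamma]$ for $i\le p$.

Set $C=\operatorname{diag}(e^{\eta_i})\Gamma$ and fix $\omega$. Then

$$RC=\operatorname{diag}(e^{\eta_i+\log R_{ii}})\,N\Gamma,\qquad N_{il}=\frac{R_{il}}{R_{ii}}e^{\eta_l-\eta_i}.$$

For $i<l$ we have $\eta_i-\eta_l\ge\gamma$. So the unit triangular matrix $N$ tends to $I$ as $\gamma\to\infty$, uniformly in $\eta$. Given $\eta$, the entries of $N\Gamma$ above the diagonal are jointly Gaussian, with mean and covariance tending uniformly to those of $\Gamma$. Shifting $\eta$ by $(\log R_{ii})_i$ changes its law by at most $\sum_i|\log R_{ii}|/\gamma$ in total variation. Hence the total variation distance between the laws of $RC$ and $C$ tends to zero.

For fixed $(\omega,C)$, the shifts of $H$ and $w^*$ vanish in total variation as $\kappa\to\infty$. Let $\kappa\to\infty$ and then $\gamma\to\infty$. By dominated convergence, the distance between the law of $(\omega,S')$ and the product law of $(\omega,(C,H,w^*))$ tends to zero.

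*Step 2: the Bayes bound.* The learner's error is $W-\Delta(S,S')$ for some possibly randomized function $\Delta$. Under the product law, $S'$ is only independent randomization. Truncating the loss at $M$ and passing to the limit gives

$$\mathbb E\,\mathcal B(v)\ge\mathbb E\inf_{b\in\mathbb R^d}\mathbb E\big[\min(\|W-b\|^2,M)\mid S\big].$$

As $M\to\infty$, the infimum increases to $\operatorname{tr}\operatorname{Cov}(W\mid S)$. To see this, take near-minimizers $b_M$. Along a subsequence they converge or escape to infinity, and Fatou's lemma gives the required lower bound in either case. Monotone convergence now yields

$$\mathbb E\,\mathcal B(v)\ge\mathbb E\|W-\mathbb E[W\mid S]\|^2.$$

By Lemma 1, $\mathbb E[W\mid S]=D\,\mathbb E[f_{[2]}\mid Q,\tilde y]$. Averaging (7) over $v$ evaluates the right side. ∎

**Proof of Theorem 2.** Define $b\in\mathbb R^p$ by the triangular system

$$B_j=(K-j+1)b_j+\sum_{l<j}b_l.$$

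Then $\sum_jB_jv_j^2=b\cdot s(v)$. Under the prior of Lemma 2, we have $\mathbb E\,s_j(v)=\mathbb E\beta_j^2=\sigma^2\pi_j$ and $\mathbb E\|v\|^2=\sigma^2\sum_j\pi_j/K$. The vector $\beta$ is Gaussian and independent of $(Q,\tilde\epsilon)$, so the posterior error in Lemma 3 is $\sigma^2\Phi(\pi)$. Therefore

$$
A+b\cdot\pi\ge F(\pi)\qquad\text{for every nonincreasing }\pi\ge0.\tag{11}
$$

Taking $\pi=s(v)/\sigma^2$ proves (a).

For (b), note that $B_{j+1}-B_j=(K-j)(b_{j+1}-b_j)$, so $b$ is nondecreasing. On $[0,\infty)^p$, consider

$$J(\pi)=F(\pi)-b\cdot\pi-\frac\delta K\sum_j\pi_j .$$

By symmetry of $F$ and the rearrangement inequality, sorting $\pi$ into nonincreasing order does not decrease $J$. So (11) gives $J(\pi)\le A-(\delta/K)\sum_j\pi_j$ on the whole orthant. Hence $J$ attains its maximum over the orthant, and does so at a nonincreasing $\pi$.

At this point $\partial_jF(\pi)\le b_j+\delta/K$, with equality when $\pi_j>0$. By (5), $A(\pi)=J(\pi)\le A$ and $B_j(\pi)\le B_j+\delta$.

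If all $B_j$ are equal, then $J$ is symmetric and concave. Averaging the coordinates of $\pi$ gives a constant maximizer. ∎

### A.4 Proof of Theorem 3

**Part (a).** For constant $\pi$, all coordinates of $\nabla F(\pi)$ are equal. Since $\sum_js_j(v)=Kr^2=p\sigma^2/\lambda$, the gradient term in (10) vanishes. So the risk is $\mathcal R_1$.

Let $P=QQ^\top$, with blocks $P_{11},P_{12},P_{21},P_{22}$ according to $K=k+m$. Let $\mu_l$ be the eigenvalues of $P_{11}$, and define

$$\psi(x)=\frac{(1+\lambda)x}{\lambda+x},\qquad T=\sum_l\psi(\mu_l),\qquad\theta=\mathbb ET .$$

Since $Q_2^\top Q_2=I-Q_1^\top Q_1$,

$$\lambda\Phi(\lambda^{-1}\mathbf 1)=\lambda\,\mathbb E\operatorname{tr}\big[(I-Q_1^\top Q_1)(\lambda I+Q_1^\top Q_1)^{-1}\big]=p-\theta.$$

This gives the stated formula. It remains to compare $\theta$ with $\bar\theta$. Put $q=\min(k,p)$, so that $T\le q$. Since $\Psi(0)>0\ge\Psi(q)$, the two roots of $\Psi$ satisfy $\bar\theta\le q\le\bar\theta_+$.

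*Lower bound on $\theta$.* Let $G=(P_{11}+\lambda I)^{-1}$. For $j>k$, let $c_j\in\mathbb R^k$ be the top part of column $j$ of $P$. Rotations in the $(i,j)$ coordinate plane, $i\le k$, preserve the law of $P$. Their derivatives at the identity are

$$\dot P_{11}=e_ic_j^\top+c_je_i^\top,\qquad\dot c_j=(P_{jj}I-P_{11})e_i,$$

where $P_{jj}$ denotes a diagonal entry. The derivative of $c_j^\top Ge_i$ therefore has mean zero:

$$\mathbb E\big[P_{jj}G_{ii}-(P_{11}G)_{ii}-(c_j^\top Ge_i)^2-(c_j^\top Gc_j)G_{ii}\big]=0 .$$

Sum over $i\le k<j$, using

$$\sum_{j>k}c_jc_j^\top=P_{11}-P_{11}^2,\qquad\operatorname{tr}P_{22}=p-\operatorname{tr}P_{11},\qquad\operatorname{tr}[G(P_{11}-P_{11}^2)]=T-\operatorname{tr}P_{11}.$$

The result is

$$\mathbb E\Big[(p-T)\operatorname{tr}G-\frac{mT}{1+\lambda}-\sum_l\frac{\mu_l(1-\mu_l)}{(\mu_l+\lambda)^2}\Big]=0 .$$

Multiply by $\lambda(1+\lambda)$ and use $\lambda\operatorname{tr}G=k-T/(1+\lambda)$. This gives

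$$\mathbb E\Psi(T)=\mathbb E\sum_l\psi(\mu_l)\big(1-\psi(\mu_l)\big).$$

At most $q$ of the numbers $\psi(\mu_l)\in[0,1]$ are nonzero, so the right side is at most $q-\theta$. By Jensen's inequality,

$$\Psi(\theta)\le q-\theta.\tag{12}$$

If $\theta<\bar\theta$, this implies $(\bar\theta-\theta)(\bar\theta_+-\theta)\le\bar\theta_+-\theta$. Hence $\theta\ge\bar\theta-1$.

*Upper bound on $\theta$.* Let $\rho_i^\top$ be the rows of $Q$, and let $M_j=I+\lambda^{-1}\sum_{i\le j}\rho_i\rho_i^\top$. Let $\theta_j(\lambda)$ be the analogue of $\theta$ with $j$ rows in place of $k$. By exchangeability of the rows,

$$\theta_j/j=(1+\lambda^{-1})\,\mathbb E\,\rho_1^\top M_j^{-1}\rho_1 .$$

Since $M_j$ increases with $j$,

$$\theta_j\ge(j/k)\,\theta\qquad\text{for }j\le k.\tag{13}$$

Let $Y=\rho_k^\top M_{k-1}^{-1}\rho_k$. The Sherman–Morrison formula gives $\theta=k\,\mathbb E\psi(Y)$. Expand $p=\operatorname{tr}(M_{k-1}^{-1}M_{k-1})$ using $I=\sum_{i\le K}\rho_i\rho_i^\top$. Together with (13) and $\theta\le k$, this gives

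$$\mathbb EY=\frac{p-\theta_{k-1}}{m+1}\le\frac{p-\theta+1}m .$$

As $\psi$ is increasing and concave, $t=\theta-1$ satisfies $t\le k\,\psi((p-t)/m)$. Clearing the denominator turns this into $\Psi(t)\ge0$. Since $t<q\le\bar\theta_+$, we get $\theta-1\le\bar\theta$.

*Strict improvement.* Let $p\le k-2$. Least squares, PFD and the single teacher use $\widehat f=L\tilde y$ in (7) with, respectively,

$$L=0,\qquad L=Q_2Q_1^\dagger,\qquad L=Q_2(Q_1^\top Q_1+\lambda I)^{-1}Q_1^\top .$$

Each is unchanged when $Q$ is rotated on the right. So each mean squared error depends on $\beta$ only through $\mathbb E\|\beta\|^2=Kr^2$, and we may take $\beta\sim\mathcal N(0,\sigma^2I/\lambda)$. The third rule is then the posterior mean, which is the unique minimizer. It differs from the other two almost surely, because $Q_1$ has rank $p$ and $Q_2\ne0$.

**Part (b).** The single teacher's risk is nondecreasing in $\|v\|$. This gives the upper bound.

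Lemma 3 with a point mass at a vector of norm $r$ gives the lower bound $\mathcal R_0=a_n\sigma^2+a_{n+m}r^2$. If $p\le k-2$, part (a) and (6) give $\mathcal R_1\le\mathcal R_0(k-1)/(k-p-1)$. This proves the claim with $\varepsilon=p/(k-1)$, which is trivial for larger $p$.

For the other value of $\varepsilon$, we may assume that $p$ exceeds an absolute constant, so that $x=\sqrt{8\log p/p}\le1$. Take the prior of Lemma 2 with $\pi'=\mathbf 1/((1+x)\lambda)$. Then $\mathbb E\|v\|^2=r^2/(1+x)$.

We have $K\|v\|^2=\mathbb E[\|\beta\|^2\mid v]$, and $\|\beta\|^2$ is a scaled $\chi_p^2$ variable. Jensen's inequality transfers its moment and Chernoff bounds to $K\|v\|^2$. With $\mathcal E=\{\|v\|\le r\}$, we obtain

$$\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2,\qquad\mathbb P(\mathcal E^c)\le e^{-px^2/8}=1/p .$$

By Cauchy–Schwarz, $\mathbb E[\|v\|^2\mid\mathcal E]\ge(1-\sqrt{3/p})\,\mathbb E\|v\|^2$.

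Fix $i>k$. Under the unconditioned prior, $f_i$ given $(Q,\tilde y)$ is Gaussian. Its variance $\nu_i$ depends only on $Q$, so it is independent of $\mathcal E$. For any rule $\widehat f_i(Q,\tilde y)$,

$$
\begin{aligned}
\mathbb E[(f_i-\widehat f_i)^2\mid\mathcal E]&\ge\mathbb E\min\{(f_i-\widehat f_i)^2,\ \nu_i\log p\}-\frac{\log p}p\,\mathbb E\nu_i\\
&\ge\Big(1-\frac2{\sqrt p}-\frac{\log p}p\Big)\mathbb E\nu_i .
\end{aligned}
$$

The second step uses two facts: truncated squared loss under a Gaussian law is minimized at the mean, and $\mathbb P(\chi_1^2>t)\le e^{-t/2}$.

Now $\sum_{i>k}\mathbb E\nu_i=\sigma^2\Phi(\pi')$. Lemma 3, applied to the prior conditioned on $\mathcal E$, bounds the minimax risk below by $(1-3/\sqrt p)\,\sigma^2F(\pi')$. Concavity and $F(0)\ge0$ give $\sigma^2F(\pi')\ge\mathcal R_1/(1+x)$, which proves (b).

**Part (c).** Write $r=\|v\|$ and $\bar\sigma^2=\sigma^2+r^2$, so that $\mathcal R(\widehat w_{\rm reg})=a_n\bar\sigma^2$. If $k<8$, use least squares. Otherwise let

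$$h=\lfloor k^{2/3}\rfloor,\qquad\ell=\lceil k^{1/3}\rceil,\qquad k'=k-h.$$

*Candidates.* Let $Q_0$ and $\tilde y_0$ be the first $k'$ rows of $Q$ and $\tilde y$. Define

$$t^{\lambda'}=Q(Q_0^\top Q_0+\lambda'I)^{-1}Q_0^\top\tilde y_0,\qquad t^\infty=0.$$

The deterministic function $\theta_{k'}$ is continuous and nonincreasing on $(0,\infty]$, with values in $[0,p]$. Divide its range into $\ell$ equal parts. This gives a set $\Lambda\ni\infty$ of at most $\ell$ penalties such that every $\lambda\in(0,\infty]$ has some $\lambda'\in\Lambda$ with

$$\lambda'\ge\lambda,\qquad\theta_{k'}(\lambda')\ge\theta_{k'}(\lambda)-p/\ell.$$

Choose such a $\lambda'$ for the true $\lambda=p\sigma^2/(Kr^2)$. The error of a fixed linear rule is nondecreasing in the noise variance, and $\lambda'$ is tuned for the variance $\lambda'Kr^2/p\ge\sigma^2$. The calculation in (a) with $k'$ rows, followed by (13), gives

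$$
\sum_{j>k'}\mathbb E(f_j-t_j^{\lambda'})^2\le Kr^2\Big(1-\frac{\theta_{k'}(\lambda')}p\Big)\le Kr^2\Big(1-\frac\theta p+\frac hk+\frac1\ell\Big).\tag{14}
$$

For $\lambda'=\infty$, which covers $r=0$, the first step is an equality because $\theta_{k'}(\infty)=k'p/K$.

*Aggregation.* We use the device of [Vov01, AW01], which gives the test point the label zero. For $j>k$, let $I_j=\{k'+1,\dots,k\}\cup\{j\}$. Let $\Omega$ be the orthogonal projection in $\mathbb R^{I_j}$ onto the span of the candidates $t^{\lambda'}$, $\lambda'\in\Lambda$, restricted to $I_j$. Set

$$\widehat f_j=\sum_{i\in I_j\setminus\{j\}}\Omega_{ji}\,\tilde y_i,\qquad\widehat w=\widehat w_{\rm reg}-D\widehat f .$$

For the analysis only, let $\tilde y_j=f_j+\tilde\epsilon_j$ with fresh $\mathcal N(0,\sigma^2)$ noise. Then

$$\tilde y_j-\widehat f_j=\big((I-\Omega)\tilde y_{I_j}\big)_j+\Omega_{jj}\tilde y_j .$$

The joint law of $\tilde y$ and the candidates, restricted to $I_j$, is invariant under a common rotation. So the first term has second moment

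$$\frac{\mathbb E\|(I-\Omega)\tilde y_{I_j}\|^2}{h+1}\le\sigma^2+\min_{\lambda'\in\Lambda}\mathbb E(f_j-t_j^{\lambda'})^2\le\bar\sigma^2.$$

Given its rank $\varrho\le\ell$, the projection $\Omega$ is uniform. Its diagonal entry then has fourth moment

$$\prod_{i=0}^3\frac{\varrho+2i}{h+1+2i}\le\Big(\frac{\ell+6}{h+1}\Big)^4.$$

By Cauchy–Schwarz, the second term has $L^2$ norm $O(\bar\sigma\ell/h)$. Expand the square and subtract $\sigma^2$ to get

$$\mathbb E(f_j-\widehat f_j)^2\le\min_{\lambda'\in\Lambda}\mathbb E(f_j-t_j^{\lambda'})^2+O(\bar\sigma^2\ell/h).$$

Sum over $j>k$ and apply (14) and (7). Since $cm\le a_n$ and $cK\le2a_n$, the risk exceeds $\mathcal R_1$ by at most

$$O\Big(a_n\bar\sigma^2\Big(\frac hk+\frac1\ell+\frac\ell h\Big)\Big)=O\big(k^{-1/3}\,\mathcal R(\widehat w_{\rm reg})\big).\qquad∎$$
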